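# On the Optimality of Sums of Squares among Invariant Cones of Nonnegative Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix a nonnegative form $f$ of even degree $d$. Consider semidefinite relaxations that certify $f(Ax)\ge-\varepsilon$ on the unit sphere of $\mathbf R^n$, simultaneously for all matrices $A$ of norm at most one. If $f$ is a sum of squares, size $O(n^{d/2})$ suffices, even for $\varepsilon=0$. We prove that for every other $f$, all large $n$ and all small $\varepsilon$, the size is at least
$$\exp\big(c\,\min\{n,\varepsilon^{-1/d}\}\,\log(2+\varepsilon^{-1/d}/n)\big),\qquad c=c(f)>0 .$$
This is $2^{\Omega(n)}$ at $\varepsilon=n^{-d}$, and for $0<\varepsilon\le n^{-d-1}$ the least size is $(1/\varepsilon)^{\Theta(n)}$. A version for pairs of forms characterizes the three tractable cones in the quartic hierarchy of Jiang, Li and Zhang. Take the nonzero families of closed convex cones of nonnegative quartic forms that are closed under linear substitutions and have $n^{-4}$-approximations of semidefinite size $2^{o(n)}$. Among them, the sums of squares are the largest, the matrix PSD forms are the smallest, and the sos-convex forms are the largest family of convex forms. For exact representations, completely positive programs of any size obey the same restrictions.

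**Keywords** Nonnegative forms · Sums of squares · SOS-convexity · Semidefinite extension complexity · Completely positive cone

**Mathematics Subject Classification** 90C22 · 14P10 · 15A69 · 68Q17

## 1 Introduction

Every nonnegative quadratic form is a sum of squares (SOS), so one small semidefinite program (SDP) recognizes all of them, in all coordinate systems. In degree four the SOS test is still small and still independent of coordinates, but it misses some nonnegative forms. This suggests a modest request:

> Choose one nonnegative form that is not a sum of squares. Can an SDP of moderate size certify, at least approximately, all forms obtained from it by linear substitution?

We show that the answer is no, whichever form is chosen.

The question comes from the work of Jiang, Li and Zhang [10], who arranged six cones of nonnegative quartic forms in a chain. Three of them are semidefinite representable, and the other three have NP-hard membership problems. They proposed replacing a hard cone by an easy one in optimization models, and left open how such relaxations might be enhanced. Hardness of a cone does not settle this, because many cones lie between two neighbors in the chain. Some of them might be tractable.

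Two lines of research limit the power of SDPs. The first concerns exact representations. Scheiderer [16] proved that the cone of nonnegative forms has no semidefinite lift outside Hilbert's cases. Fawzi [7] and Bodirsky, Kummer and Thom [4] obtained analogous results for separable states and copositive matrices. Scheiderer's obstruction starts from an arbitrary form that is not SOS, but it gives no size bound for approximations. A quantitative use of this kind of obstruction, for one particular hierarchy, appears in [18].

The second line concerns size. Lee, Raghavendra and Steurer [12] converted SOS degree bounds on the discrete cube into lower bounds for all SDPs. Exponential bounds for matching, constraint satisfaction and other combinatorial problems have recently been obtained in [11, 13, 17]. For separable states at inverse polynomial accuracy, Gharibian, Hecht and Rudolph [8] proved a bound exponential in a power of the dimension. These results treat specific hard sets or families of instances.

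Here the hypothesis is only that one fixed form fails the basic SOS test. The conclusion is an exponential lower bound, uniform in the dimension and the accuracy. At high accuracy it is sharp up to a constant in the exponent. Section 2.3 gives the precise statements.

## 2 Preliminaries

### 2.1 Notations

Throughout, $d$ is even. Forms of degree $d$ in $n$ variables are identified with super-symmetric tensors $\mathcal F\in\mathbf S^{n^d}$, so that $\mathcal F(x)=\mathcal F\bullet x^{\otimes d}$. Norms of vectors, matrices and tensors are Euclidean (Frobenius) norms. For $\mathcal F\in\mathbf S^{m^d}$ and $A\in\mathbf R^{m\times n}$, we write $\mathcal F_A$ for the form $x\mapsto\mathcal F(Ax)$.

The chain of [10] is
$$\mathbf\Sigma^4_{n,4}\subseteq\mathbf S_+^{n^2\times n^2}\subseteq\mathbf\Sigma^2_{\nabla^2_{n,4}}\subseteq\mathbf\Sigma^2_{n,4}\cap\mathbf S^{n^4}_{\rm cvx}\subseteq\mathbf\Sigma^2_{n,4}\subseteq\mathbf S^{n^4}_+ .\tag{1}$$
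From left to right, these are the sums of fourth powers of linear forms, the matrix PSD forms, the sos-convex forms, the convex SOS forms, the SOS forms, and the nonnegative forms. The matrix PSD cone is the dual of the SOS cone. A form is sos-convex if $\mathcal F(x,\dots,x,y,y)$ is SOS in $(x,y)$.

A set has a *semidefinite lift of size $r$* if it is an affine image of an affine section of the cone of $r\times r$ positive semidefinite (PSD) matrices. A *completely positive lift* is defined in the same way, using $\mathbf{CP}_r=\operatorname{cone}\{yy^{\rm T}\mid y\in\mathbf R^r_+\}$.

We use three standard facts. Cones of SOS polynomials of bounded degree are closed. Semialgebraic surjections have semialgebraic sections. A semialgebraic map on an open set is analytic on a dense open subset. See [3] for the last two.

### 2.2 Invariant Cones and Separators

**Definition 2.1** *An invariant family is a sequence of closed convex cones $\mathbf K_n\subseteq\mathbf S^{n^d}$, $n\ge1$, such that $\mathcal F\in\mathbf K_m$ implies $\mathcal F_A\in\mathbf K_n$ for all $A\in\mathbf R^{m\times n}$.*

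Each $\mathbf K_n$ is then a blender in the sense of Reznick [15]. All cones in (1) form invariant families. The dual cones of an invariant family also form one, since $\mathcal F_A\bullet\mathcal X=\mathcal F\bullet\mathcal X_{A^{\rm T}}$.

For $\mathcal F\in\mathbf S^{m^d}$ and $\mathcal G\in\mathbf S^{\ell^d}$, define a form of degree $d$ on $\mathbf R^{m\times\ell}$ by $(\mathcal F\boxtimes\mathcal G)(U)=\mathcal F_U\bullet\mathcal G$. Then
$$\mathcal F_A\bullet\mathcal G_B=(\mathcal F\boxtimes\mathcal G)(AB^{\rm T})\qquad\forall\,A\in\mathbf R^{m\times n},\ B\in\mathbf R^{\ell\times n}.\tag{2}$$

**Definition 2.2** *A convex set $\mathbf C\subseteq\mathbf S^{n^d}$ is an $\varepsilon$-separator for $(\mathcal F,\mathcal G)$ if*

- *$\mathcal G_B\in\mathbf C$ whenever $\|B\|=1$;*
- *$\mathcal F_A\bullet\mathcal X\ge-\varepsilon$ whenever $\mathcal X\in\mathbf C$ and $\|A\|\le1$.*

*The least size of a semidefinite lift of an $\varepsilon$-separator is denoted by $r(n,\varepsilon)$.*

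The basic case is $\ell=1$ and $\mathcal G(t)=t^d$, where $\mathcal F\boxtimes\mathcal G=\mathcal F$. A separator is then a relaxation of $\{x^{\otimes d}\mid\|x\|=1\}$ that certifies $\mathcal F(Ax)\ge-\varepsilon$ for all $\|A\|\le1$. No symmetry is required of a separator or of its lift.

### 2.3 Main Results and Organization

**Theorem 2.3** *Suppose that $q=\mathcal F\boxtimes\mathcal G$ is nonnegative, and put $\omega=\varepsilon^{-1/d}$. The following hold with positive constants depending only on $\mathcal F$ and $\mathcal G$.*

1. *If $q$ is SOS, then $r(n,0)\le\binom{n\ell+d/2-1}{d/2}$.*
2. *If $q$ is not SOS, then for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log r(n,\varepsilon)\ \ge\ c\,\min\{n,\omega\}\,\log(2+\omega/n).\tag{3}$$
3. *For $0<\varepsilon\le1$ we have $r(n,\varepsilon)\le\binom{n\ell+D}{D}$ for some $D\le C/\varepsilon$. If $q$ is positive definite, one can take $D\le C\omega$.*

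Suppose that $q$ is not SOS and $n$ is large. If $0<\varepsilon\le n^{-d-1}$, then $\omega/n\ge\varepsilon^{-1/(d^2+d)}$, and so
$$r(n,\varepsilon)=(1/\varepsilon)^{\Theta(n)}.$$
The upper bound comes from the moment-SOS hierarchy. In this range the hierarchy is therefore optimal among all SDPs, up to a polynomial. For positive definite $q$, the bound (3) is sharp up to a constant factor for all $\varepsilon\le n^{-d}$, and up to a factor $O(\log n)$ otherwise.

Let $\mathbf B$ be the unit ball of $\mathbf S^{n^d}$. An *$\varepsilon$-approximation* of $\mathbf K_n$ is a convex set $\mathbf C$ with $\mathbf K_n\cap\mathbf B\subseteq\mathbf C\subseteq\mathbf K_n+\varepsilon\mathbf B$.

**Theorem 2.4** *Let $(\mathbf K_n)$ be a nonzero invariant family of nonnegative quartic forms. Suppose that, along some infinite sequence of dimensions, one of the following holds:*

- *$\mathbf K_n$ has an $n^{-4}$-approximation with a semidefinite lift of size $2^{o(n)}$;*
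- *$\mathbf K_n$ has an exact completely positive lift, of any size.*

*Then*
$$\mathbf S_+^{n^2\times n^2}\subseteq\mathbf K_n\subseteq\mathbf\Sigma^2_{n,4}\qquad\text{for every }n.$$
*If the family consists of convex forms, then also $\mathbf K_n\subseteq\mathbf\Sigma^2_{\nabla^2_{n,4}}$ for every $n$.*

The three bounding cones have exact semidefinite lifts of size at most $n^2$, so each bound is attained. The theorems are unconditional. They concern a single conic program that serves all substitutions, and they do not exclude algorithms of other kinds.

Section 3 shows that a form which is not SOS yields a function of linear SOS degree on the discrete cube. Section 4 transfers this to arbitrary SDPs and proves (3). Section 5 treats completely positive lifts and proves Theorem 2.4. Section 6 gives consequences for quartic conic programming. The upper bounds are proved in Appendix A.

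## 3 Sums of Squares on the Discrete Cube

In this section and the next, $q$ is a nonnegative form of degree $d$ on $\mathbf R^N$ that is not SOS. Constants $c,C$ depend only on $q$. For $z\in\{\pm1\}^{N\times s}$, let $S(z)\in\mathbf Z^N$ be the vector of row sums. Polynomial maps on the cube are taken multilinear, with values in a Euclidean space of any dimension.

**Theorem 3.1** *There is $\kappa>0$ such that, for all sufficiently large even $s$, no polynomial map $v$ of degree at most $\kappa s$ satisfies*
$$\big|\,\|v(z)\|^2-q(S(z))\,\big|\le2\qquad\forall\,z\in\{\pm1\}^{N\times s}.$$

We first exclude bounded degree.

**Lemma 3.2** *Fix an integer $K$. For all sufficiently large $L$, no polynomial map $u$ of degree at most $K$ satisfies $\big|\,\|u(z)\|^2-q(S(z))\,\big|\le3$ on $\{\pm1\}^{N\times L}$.*

*Proof.* Suppose that such maps exist for arbitrarily large $L$. For $t\in[-1,1]^N$, let the signs $z_{ij}$ be independent with means $t_i$. Expand
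$$u(z)=\sum_{|T|\le K}u_T(t)\prod_{(i,j)\in T}(z_{ij}-t_i),$$
where $u_T$ is polynomial in $t$ of degree at most $K-|T|$. The products are orthogonal, so
$$\mathsf E_t\|u\|^2=\sum_T\|u_T(t)\|^2\prod_{(i,j)\in T}(1-t_i^2).$$
Absorbing even powers of $1-t_i^2$ into the squares gives
$$L^{-d}\,\mathsf E_t\|u\|^2=\sum_{I\subseteq\{1,\dots,N\}}\sigma_{I,L}(t)\prod_{i\in I}(1-t_i^2),$$
where each $\sigma_{I,L}$ is SOS of degree at most $2K$.

The left side is uniformly bounded, and it tends to $q(t)$ by the law of large numbers. Hence the $\sigma_{I,L}$ are uniformly bounded on $[-\frac12,\frac12]^N$. Along a subsequence they converge to SOS polynomials $\sigma_I$ with
$$q=\sum_I\sigma_I\prod_{i\in I}(1-t_i^2).$$
Near the origin this forces $\sigma_I(t)=O(\|t\|^d)$. So every polynomial that is squared in $\sigma_I$ vanishes there to order at least $d/2$. Comparing terms of degree $d$ shows that $q$ is SOS, a contradiction. □

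*Proof of Theorem 3.1.* Put $K=N(d+1)$ and fix an even $L$ for which Lemma 3.2 applies. Let $0<\kappa<1/L$, to be chosen, and let $s\ge2/\kappa$ be even. The constants below do not depend on $\kappa$ or $s$. Suppose that $v$ exists. We localize it near $S=0$ and then restrict it to a small subcube.

Choose an odd integer $k\in[\kappa s,2\kappa s]$ and put
$$\psi(t)=\frac{\sin(k\arcsin(t/s))}{kt/s}.$$
This is a polynomial of degree $k-1$. For $|t|\le s$ it satisfies $|\psi(t)|\le\min\{1,(\kappa|t|)^{-1}\}$. For $|t|\le L$ it satisfies $|\psi(t)-1|\le C\kappa$. Define
$$u(z)=v(z)\prod_{i=1}^N\psi(S_i(z))^{d/2+1},$$
which has degree at most $C\kappa s$.

Under the uniform measure the $S_i$ are independent, and each takes any given value with probability at most $s^{-1/2}$. Since $\|v\|^2\le C\prod_i(1+|S_i|)^d$,
$$\mathsf E\|u\|^2\le Cs^{-N/2}\Big(\sum_{t\in\mathbf Z}(1+|t|)^d\min\{1,(\kappa|t|)^{-d-2}\}\Big)^N\le Cs^{-N/2}\kappa^{-K}.\tag{4}$$

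Choose $L$ positions uniformly at random in each row, independently across rows, and let $J$ be the set of chosen positions. Write $u=u'+u''$, where $u''$ collects the monomials with more than $K$ variables in $J$. A monomial of $u$ with support $T$ belongs to $u''$ with probability at most
$$\binom{|T|}{K+1}(L/s)^{K+1}\le C\kappa^{K+1}.$$
By Parseval's identity and (4), some $J$ gives $\mathsf E\|u''\|^2\le C\kappa s^{-N/2}$.

Since $s-L$ is even, the variables outside $J$ sum to zero in every row with probability at least $cs^{-N/2}$. We can therefore fix these variables, with zero row sums, so that the mean of $\|u''\|^2$ on the remaining subcube is at most $C\kappa$. That subcube has $2^{NL}$ points, so $\|u''\|\le C\sqrt\kappa$ at each of them.

On the subcube, $S$ is the vector of row sums of the variables in $J$. Thus $|S_i|\le L$, $\|v\|\le C$ and $\|u-v\|\le C\kappa$. It follows that
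$$\big|\,\|u'\|^2-q(S)\,\big|\le2+C\sqrt\kappa .$$
The restriction of $u'$ has degree at most $K$. For small $\kappa$ this contradicts Lemma 3.2. □

## 4 Lower Bounds for Semidefinite Lifts

Let $\mathbb S$ be the unit sphere of $\mathbf R^4$, with its uniform probability measure. Put $h=Ns$. For $a,b\in\mathbb S^{N\times s}$, define $y(a,b)\in\mathbf R^N$ by
$$y_i(a,b)=\frac1h\sum_{j=1}^s a_{ij}^{\rm T}b_{ij}.$$

**Theorem 4.1** *Let $\kappa$ be as in Theorem 3.1. There are $s_0$ and $\gamma_0\in(0,\frac12]$ with the following property. Let $s\ge s_0$ be even, $0<\gamma\le\gamma_0$ and $0\le\varepsilon\le(\gamma/h)^d$. Suppose that*
$$q(y(a,b))+\varepsilon=P(a)\bullet Q(b)\qquad\forall\,a,b\in\mathbb S^{N\times s},\tag{5}$$
*where $P(a)$ and $Q(b)$ are $r\times r$ PSD matrices and $Q$ is Borel. Then $r\ge\gamma^{-\kappa s/2}$.*

The proof turns (5) into an approximate SOS representation of low degree. This strategy is due to [12], and exponential bounds in discrete settings appear in [11, 13, 17]. We claim no novelty for the lifting principle itself. We prove a version on spheres, in which the gain $1/\gamma$ per unit of degree can be arbitrarily large while the dimension stays fixed.

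### 4.1 Factorizations

The next two lemmas are standard; compare [9] and [5], respectively.

**Lemma 4.2** *Let $\mathbf K$ be a closed convex cone and $\mathbf L$ an affine space meeting it. Let $\mathbf F$ be the smallest face of $\mathbf K$ containing $\mathbf K\cap\mathbf L$. Every affine function $\varphi$ that is nonnegative on $\mathbf K\cap\mathbf L$ can be written there as $\varphi(Y)=Z\bullet Y+\nu$, where $\nu\ge0$ and $Z\in\operatorname{span}\mathbf F$ is nonnegative on $\mathbf F$. If $\varphi$ ranges over a bounded set, so does $Z$.*

*Proof.* The space $\mathbf L$ contains a point $Y^\circ$ of the relative interior of $\mathbf F$. Conic duality in $\operatorname{span}\mathbf F$ gives the representation. If $\mathbf F$ contains a relative ball of radius $\rho$ about $Y^\circ$, then $\rho\|Z\|\le Z\bullet Y^\circ\le\varphi(Y^\circ)$. □

**Lemma 4.3** *Let $P(a),Q(b)$ be $r\times r$ PSD matrices with $P(a)\bullet Q(b)\le\mu$ for all $a,b$. After compressions and a congruence that preserve these inner products, $\|P(a)\|\le\mu$ and $\|Q(b)\|\le r$.*

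*Proof.* Compress both families to the sum of the ranges of the $P(a)$. A finite sum of the $P(a)$ is now positive definite, so the $Q(b)$ are bounded. Next compress to the sum of the ranges of the $Q(b)$. Their closed convex hull is now compact and contains a positive definite matrix.

Apply a congruence to the $Q(b)$, and its inverse adjoint to the $P(a)$, so that $I$ maximizes the determinant on this hull. Optimality gives $\operatorname{tr}Q(b)\le r$. Also $\operatorname{tr}P(a)=P(a)\bullet I\le\mu$. The norm of a PSD matrix is at most its trace. □

### 4.2 Square Roots of Spherical Averages

Fix $0<\gamma\le\frac12$. For $a\in\mathbb S^h$ and $z\in\{\pm1\}^h$, let $\mathsf E_{a,z}$ denote expectation over independent points $b_j$, each uniform on $\{b\in\mathbb S\mid a_j^{\rm T}b=\gamma z_j\}$. For $T\subseteq\{1,\dots,h\}$, put
$$e_T(z)=\gamma^{|T|/2}\prod_{j\in T}z_j .$$

**Lemma 4.4** *Let $Q$ be a bounded Borel map from $\mathbb S^h$ to the $r\times r$ PSD matrices. There are $a\in\mathbb S^h$ and a PSD matrix $\Gamma=(\Gamma_{TT'})$ with $r\times r$ blocks such that $\|\Gamma\|\le2^h\sup\|Q\|$ and*
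$$\mathsf E_{a,z}\,Q(b)=\sum_{T,T'}e_T(z)\,e_{T'}(z)\,\Gamma_{TT'}\qquad\forall\,z\in\{\pm1\}^h.\tag{6}$$

*Proof.* First consider a bounded Borel PSD-valued map $H$ on a single sphere. Let $H_\pm(a)$ be its mean over $\{b\in\mathbb S\mid a^{\rm T}b=\pm\gamma\}$, and put
$$H_{\rm ev}=\tfrac12(H_++H_-),\qquad H_{\rm od}=\tfrac12(H_+-H_-).$$

By the Funk–Hecke formula, averaging over $\{a^{\rm T}b=\cos\theta\}$ multiplies the spherical harmonics of degree $k$ by
$$\frac{\sin((k+1)\theta)}{(k+1)\sin\theta}.$$
This number has modulus at most one, and replacing $\theta$ by $\pi-\theta$ multiplies it by $(-1)^k$. For odd $k$ and $\cos\theta=\gamma$, we have $|\sin((k+1)\theta)|=|\sin((k+1)\arcsin\gamma)|\le(k+1)\gamma$, while $\sin\theta\ge\frac12$. Applying this to each matrix entry gives
$$\|H_{\rm ev}\|_{L^2}\le\|H\|_{L^2},\qquad\|H_{\rm od}\|_{L^2}\le2\gamma\|H\|_{L^2}.\tag{7}$$

Define symmetric matrices $M(a)$ and $\Delta(a)$ by $H_\pm^{1/2}=M\pm\Delta$. Then $H_{\rm ev}=M^2+\Delta^2$ and $H_{\rm od}=M\Delta+\Delta M$. Take an orthonormal eigenbasis of $\Delta$, with eigenvalues $\delta_i$. Since $M\pm\Delta\succeq0$, we have $M_{ii}\ge|\delta_i|$, and hence $|(H_{\rm od})_{ii}|\ge2\delta_i^2$. Therefore
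$$\|\Delta^2\|\le\tfrac12\|H_{\rm od}\|.\tag{8}$$
This is a case of the classical square root inequality [2, Chapter X].

Now form a PSD matrix of twice the order of $H$:
$$(\Phi H)(a)=\begin{bmatrix}M&\gamma^{-1/2}\Delta\end{bmatrix}^{\rm T}\begin{bmatrix}M&\gamma^{-1/2}\Delta\end{bmatrix}.$$
It satisfies
$$\begin{bmatrix}I&\pm\sqrt\gamma\,I\end{bmatrix}(\Phi H)(a)\begin{bmatrix}I&\pm\sqrt\gamma\,I\end{bmatrix}^{\rm T}=H_\pm(a).\tag{9}$$
By (8),
$$\|\Phi H\|=\|M^2+\gamma^{-1}\Delta^2\|\le\|H_{\rm ev}\|+(2\gamma)^{-1}\|H_{\rm od}\|.$$
So (7) gives $\|\Phi H\|_{L^2}\le2\|H\|_{L^2}$, whatever the order of the matrices.

Starting with $Q$, apply $\Phi$ in the variables $b_1,\dots,b_h$ successively, treating all other variables as parameters. Step $j$ replaces $b_j$ by $a_j$, and each step preserves boundedness and Borel measurability. The result is a PSD matrix $\Gamma(a)$ of order $2^hr$. By Fubini's theorem, $\|\Gamma\|_{L^2}\le2^h\|Q\|_{L^2}$. Choose $a$ with $\|\Gamma(a)\|\le2^h\sup\|Q\|$.

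Finally, apply (9) for $j=h,h-1,\dots,1$, with sign $z_j$ at step $j$. Each compression is linear, so it commutes with the averages already produced. This gives (6). □

### 4.3 Proof of the Lower Bound

*Proof of Theorem 4.1.* Put $\mu=1+\max_{\|y\|\le1}q(y)$. Since $\|y(a,b)\|\le1$, Lemma 4.3 lets us assume $\|P\|\le\mu$ and $\|Q\|\le r$. Take $a$ and $\Gamma$ from Lemma 4.4, and put $W_{TT'}=P(a)\bullet\Gamma_{TT'}$. Then $W\succeq0$ and $\|W\|\le2^hr\mu$.

Under $\mathsf E_{a,z}$ the vector $y(a,b)$ is constant and equal to $\gamma S(z)/h$. Hence (5) and (6) give
$$e(z)^{\rm T}We(z)=(\gamma/h)^d\,q(S(z))+\varepsilon .$$
The polynomial map $v(z)=(h/\gamma)^{d/2}W^{1/2}e(z)$ therefore satisfies
$$0\le\|v(z)\|^2-q(S(z))\le1,\qquad\|v(z)\|^2\le\mu h^d.$$

Let $v'$ be the part of $v$ of degree at most $\kappa s$. Since $\sum_{|T|>\kappa s}e_T(z)^2\le2^h\gamma^{\kappa s}$,
$$\|v(z)-v'(z)\|^2\le\tau^2:=(h/\gamma)^d\,4^h\,r\mu\,\gamma^{\kappa s}.$$
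If $\tau^2\le(9\mu h^d)^{-1}$, then $\big|\,\|v'\|^2-\|v\|^2\big|\le\frac23+\frac19<1$, which contradicts Theorem 3.1. Thus
$$r\ge\frac{\gamma^{d-\kappa s}}{9\mu^2h^{2d}\,4^h}.$$
Choose $\gamma_0\le\frac12$ with $\gamma_0^{-\kappa/4}\ge8^N$. Choose $s_0$ so that, for $s\ge s_0$, Theorem 3.1 applies, $\kappa s\ge4d$, and $2^h\ge9\mu^2h^{2d}$. Then $r\ge\gamma^{-3\kappa s/4}8^{-h}\ge\gamma^{-\kappa s/2}$. □

*Proof of Theorem 2.3, part 2.* Here $N=m\ell$. Let $s$ be the largest even integer with $h=Ns\le\min\{n/4,\gamma_0\omega\}$, and put $\gamma=h/\omega$. Then $\gamma\le\gamma_0$ and $\varepsilon=(\gamma/h)^d$. For large $n$ and $\omega$, we also have $s\ge s_0$ and $s\ge c\min\{n,\omega\}$.

Split the first $4h$ of the $n$ columns into groups of four. Index the groups by $(i,j)$, where $i=(\alpha,\beta)$ is a position in an $m\times\ell$ matrix and $1\le j\le s$. In group $(i,j)$, place $a_{ij}^{\rm T}/\sqrt h$ in row $\alpha$ of $A(a)$, and place $b_{ij}^{\rm T}/\sqrt h$ in row $\beta$ of $B(b)$. Set all other entries to zero. Then
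$$\|A(a)\|=\|B(b)\|=1,\qquad A(a)B(b)^{\rm T}=y(a,b).$$

Let an $\varepsilon$-separator have a semidefinite lift of size $r$, with projection $\pi$. Choose a feasible preimage $Y(b)$ of $\mathcal G_{B(b)}$ that is semialgebraic in $b$, and hence Borel. Apply Lemma 4.2 to $Y\mapsto\mathcal F_{A(a)}\bullet\pi(Y)+\varepsilon$. Faces of the PSD cone are self-dual in their spans, so this gives $Z(a)\succeq0$ and $\nu(a)\ge0$. By (2), the matrices $P(a)=Z(a)\oplus\nu(a)$ and $Q(b)=Y(b)\oplus1$ satisfy (5).

Theorem 4.1 gives $r+1\ge\gamma^{-\kappa s/2}$. Since $1/\gamma\ge\max\{2,4\omega/n\}\ge(2+\omega/n)^{1/2}$, inequality (3) follows. □

## 5 Completely Positive Lifts and the Extremal Cones

### 5.1 Completely Positive Lifts

The PSD cone of order $r$ is the image of $\mathbf{CP}_{2r}$ under $Y\mapsto[I\ \ {-I}]\,Y\,[I\ \ {-I}]^{\rm T}$. So completely positive lifts include semidefinite ones. They also express NP-hard problems [6]. Even so, they cannot exactly separate any further pair of forms in all dimensions.

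**Theorem 5.1** *If $\mathcal F\boxtimes\mathcal G$ is not SOS and $n\ge m+\ell$, then no $0$-separator for $(\mathcal F,\mathcal G)$ has a completely positive lift.*

We follow the local method of Scheiderer [16] and Fawzi [7]. The additional ingredient is the following lemma.

**Lemma 5.2** *Let $\mathbf L$ be an affine space, and let $Y:\mathbf R^N\to\mathbf{CP}_r\cap\mathbf L$ be semialgebraic. There are a point $u_0$ and an analytic vector function $w$ on a neighborhood of $u_0$ with the following property. If an affine function $\varphi$ is nonnegative on $\mathbf{CP}_r\cap\mathbf L$ and $\varphi(Y(u_0))=0$, then*
$$\varphi(Y(u))=\|R_\varphi w(u)\|^2$$
*on that neighborhood, for some matrix $R_\varphi$. If $\varphi$ ranges over a bounded set, so does $R_\varphi$.*

*Proof.* We use a familiar property of copositive forms. Suppose that a quadratic form is nonnegative on a polyhedral cone $\mathbf P$ and vanishes at a relative interior point $y$. Then it is PSD on $\operatorname{span}\mathbf P$, as one sees by adding its values at $y+tx$ and $y-tx$. Applying this to every face shows that the zeros in $\mathbf P$ of any quadratic form nonnegative on $\mathbf P$ make up a finite union of polyhedral cones.

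Let $\mathbf F$ be the smallest face of $\mathbf{CP}_r$ containing $\mathbf{CP}_r\cap\mathbf L$. It is reached from $\mathbf{CP}_r$ by a finite chain of faces, each exposed in the preceding one. By induction along this chain, the set $\{y\ge0\mid yy^{\rm T}\in\mathbf F\}$ is a finite union of polyhedral cones. Including their faces, it is a finite union of relative interiors of such cones.

Write $Y(u)=\sum_{j=1}^{r^2}y_j(u)y_j(u)^{\rm T}$ with $y_j\ge0$ semialgebraic. Each summand lies in the face $\mathbf F$. On some nonempty open set, every $y_j$ is analytic and stays in the relative interior of a fixed cone $\mathbf P_j$ from the above union. Take $u_0$ in this set, and let $w=(y_j)_j$.

Given $\varphi$, take $Z$ and $\nu$ from Lemma 4.2. The quadratic form $Z$ is nonnegative on every $\mathbf P_j$. Since $\varphi(Y(u_0))=0$, we get $\nu=0$ and $y_j(u_0)^{\rm T}Zy_j(u_0)=0$ for all $j$. So $Z$ is PSD on $\operatorname{span}\mathbf P_j$. If $\Pi_j$ is the orthogonal projection onto this span, then $R_\varphi=\bigoplus_j(\Pi_jZ\Pi_j)^{1/2}$ has the required properties. □

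*Proof of Theorem 5.1.* Suppose that a lift exists, with projection $\pi$. For $U\in\mathbf R^{m\times\ell}$, put $B(U)=[I_\ell\ \ U^{\rm T}\ \ 0]$, and choose a semialgebraic feasible preimage $Y(U)$ of $\mathcal G_{B(U)/\|B(U)\|}$. Take $U_0$ from Lemma 5.2. Put $A=[-U_0\ \ I_m\ \ 0]$ and $\varphi(Y)=\mathcal F_A\bullet\pi(Y)$. This function is nonnegative on the lift, and by (2),
$$\varphi(Y(U))=\|B(U)\|^{-d}\,(\mathcal F\boxtimes\mathcal G)(U-U_0).$$
It vanishes at $U_0$, so it is a sum of squares of analytic functions near $U_0$. Its Taylor term of lowest degree is therefore SOS. That term is a positive multiple of $\mathcal F\boxtimes\mathcal G$, a contradiction. □

### 5.2 The Three Tractable Cones

*Proof of Theorem 2.4.* We claim that $\mathcal F\boxtimes\mathcal G$ is SOS whenever $\mathcal F\in\mathbf K_m^*$ and $\mathcal G\in\mathbf K_\ell$.

Normalize $\|\mathcal F\|=\|\mathcal G\|=1$. For $\|A\|,\|B\|\le1$, invariance gives $\mathcal F_A\in\mathbf K_n^*\cap\mathbf B$ and $\mathcal G_B\in\mathbf K_n\cap\mathbf B$. Hence $\mathcal F\boxtimes\mathcal G$ is nonnegative, every $\varepsilon$-approximation of $\mathbf K_n$ is an $\varepsilon$-separator, and $\mathbf K_n$ itself is a $0$-separator. If $\mathcal F\boxtimes\mathcal G$ were not SOS, then (3) with $\omega=n$ would exclude the first hypothesis, and Theorem 5.1 would exclude the second. This proves the claim.

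The family is nonzero and consists of nonnegative forms, so $\mathbf K_1$ is the ray spanned by $t^4$. We now apply the claim three times.

- Take $\mathcal F=t^4$. Then every $\mathcal G\in\mathbf K_\ell$ is SOS.
- Take $\mathcal G=t^4$. Then $\mathbf K_m^*\subseteq\mathbf\Sigma^2_{m,4}$, and duality gives $\mathbf S_+^{m^2\times m^2}\subseteq\mathbf K_m$.
- If the family consists of convex forms, take $\mathcal F=t_1^2t_2^2\in\mathbf K_2^*$. For a matrix $U$ with rows $x$ and $y$, we have $(\mathcal F\boxtimes\mathcal G)(U)=\mathcal G(x,x,y,y)$. So every $\mathcal G\in\mathbf K_\ell$ is sos-convex. □

**Example 5.3** The Choi–Lam form
$$g(x)=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4$$
is nonnegative and not SOS [10, Example 3.1]. The same holds for $g+\eta\|x\|^4$ when $\eta>0$ is small. Adjoin the substitutions of this one positive definite form to the SOS cone, and take the closed convex cone they generate. Its $n^{-4}$-approximations already need size $2^{\Omega(n)}$. The three hard cones in (1) obey the same bound. For the convex SOS cone, this uses the convex SOS form of Ahmadi and Parrilo [1] that is not sos-convex.

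## 6 Quartic Conic Programming

### 6.1 Enhancing the Matrix PSD Relaxation

Jiang, Li and Zhang formulate quartic optimization as a linear program over $\mathbf\Sigma^4_{n,4}$, and suggest relaxing this cone to $\mathbf S_+^{n^2\times n^2}$. Any gap of that relaxation persists, after a substitution, in every enhancement of subexponential size.

To state this, fix a quartic form $\mathcal F$ in $m$ variables whose maximum on the unit sphere is $\lambda_0\ge0$. The matrix PSD relaxation has value $\lambda_1=\min\{\lambda\mid\lambda\|x\|^4-\mathcal F\text{ is SOS}\}$.

**Corollary 6.1** *Let $\lambda_0<\lambda<\lambda_1$. There is $c>0$ such that the following holds for large $n$. Let $\mathbf C$ be a convex cone with $\mathbf\Sigma^4_{n,4}\subseteq\mathbf C\subseteq\mathbf S_+^{n^2\times n^2}$ that has a semidefinite lift of size at most $2^{cn}$. Then there is $A$ with $\|A\|\le1$ such that, for $E=A^{\rm T}A+n^{-2}I$,*
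$$\max\{\mathcal F(Ax)\mid x^{\rm T}Ex=1\}\le\lambda_0,\qquad\sup\{\mathcal F_A\bullet\mathcal X\mid\mathcal X\in\mathbf C,\ (E\otimes E)\bullet\mathcal X=1\}>\lambda .$$

*Proof.* The first inequality holds for every $A$. Suppose that the second fails for every $A$. The form $(x^{\rm T}Ex)^2$ is interior to the SOS cone, so it pairs positively with $\mathbf C\setminus\{0\}$. Hence $\lambda(x^{\rm T}Ex)^2-\mathcal F(Ax)$ belongs to $\mathbf C^*$.

Fix $0<\eta<\lambda_1-\lambda$, and add the square $\eta^{-1}(\eta\|Ax\|^2-\lambda n^{-2}\|x\|^2)^2\in\mathbf C^*$. This gives $q(Ax)+\varepsilon\|x\|^4\in\mathbf C^*$, where
$$q(y)=(\lambda+\eta)\|y\|^4-\mathcal F(y),\qquad\varepsilon=(\lambda+\lambda^2/\eta)\,n^{-4}.$$
The form $q$ is nonnegative and not SOS. The section of $\mathbf C$ by $(I\otimes I)\bullet\mathcal X=1$ is an $\varepsilon$-separator for $(q,t^4)$. For small $c$ this contradicts (3). □

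### 6.2 Comparison with Copositive Programming

The cone $\mathbf{CP}_n$ is the image of $\mathbf\Sigma^4_{n,4}$ under $\mathcal X\mapsto(\mathcal X_{iijj})$. It is remarked in [10] that the quartic cone has greater modeling power. For exact representations, the difference begins in four variables.

**Corollary 6.2** *The cone $\mathbf\Sigma^4_{n,4}$ has a completely positive lift if and only if $n\le3$.*

*Proof.* For $n\le3$ it equals the matrix PSD cone [10, Section 5.2]. For $n\ge4$ it projects onto $\mathbf\Sigma^4_{4,4}$, so it suffices to exclude $n=4$.

Suppose that a lift exists. Apply Lemma 5.2 to semialgebraic preimages of $(1,u)^{\otimes4}$, $u\in\mathbf R^3$. Write $x=(x_1,x')$, and let $g$ be the form of Example 5.3. For $0<\delta\le1$, the forms $g(\delta x_1,\,x'-x_1u_0)$ are nonnegative, have bounded coefficients, and vanish at $(1,u_0)$. For small $\delta$ and $\|u\|\le1$, the lemma gives
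$$g(1,u)=\|\delta^{-2}R_\delta\,w(u_0+\delta u)\|^2$$
with $R_\delta$ bounded. The vector inside the norm is bounded, and its third derivatives in $u$ are $O(\delta)$. Replacing it by its quadratic Taylor polynomial shows that $g(1,u)$ is a limit of SOS polynomials of degree at most four. So $g$ is SOS, a contradiction. □

One quantitative point remains open. For positive definite $q$ that is not SOS and $n^{-d}<\varepsilon\le\varepsilon_0$, Theorem 2.3 places $\log r(n,\varepsilon)$ between $c\,\omega$ and $C\omega\log(2+n/\omega)$.

**Question 6.3** *In this range, is $r(n,\varepsilon)\le n^{O(1)}2^{O(\omega)}$?*

## A Proof of the Upper Bounds in Theorem 2.3

*Part 1.* Let $\Lambda$ range over the linear functionals on forms of degree $d$ in the entries of $B$ that are nonnegative on squares. Let $\mathbf C$ consist of the tensors $\Lambda(\mathcal G_B)$. This set has a lift of the stated size and contains every $\mathcal G_B$. Since $q$ is SOS, $\mathcal F_A\bullet\Lambda(\mathcal G_B)=\Lambda(q(AB^{\rm T}))\ge0$.

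*Part 3.* It suffices to find an identity
$$q(y)+\varepsilon=\sigma_0(y)+(1-\|y\|^2)\,\sigma_1(y),\tag{10}$$
with $\sigma_0,\sigma_1$ SOS of degree at most $2D-2$. To see this, let $\Lambda$ range over the functionals on polynomials of degree at most $2D$ in $B$ that are nonnegative on squares, vanish on multiples of $\|B\|^2-1$, and satisfy $\Lambda(1)=1$. The tensors $\Lambda(\mathcal G_B)$ form a set with a lift of size $\binom{n\ell+D}{D}$. For $\|A\|\le1$, the quadratic form $\|B\|^2-\|AB^{\rm T}\|^2$ is PSD. So (10) gives $\Lambda(q(AB^{\rm T}))\ge-\varepsilon$, and the set is an $\varepsilon$-separator.

We use Reznick's theorem [14]. If $p$ is a positive definite form, then $\|x\|^{2j}p$ is SOS for all $j\ge C\,p_{\max}/p_{\min}$. Here the extrema are taken on the unit sphere, and $C$ depends only on the degree and the number of variables.

For general $q\ge0$, apply this to $q(y)+\varepsilon(\|y\|^2+t^2)^{d/2}$, with $j=O(1/\varepsilon)$. Split each polynomial that is squared into its even and odd parts in $t$, and average the identity over $\pm t$. Substituting $t^2=1-\|y\|^2$ gives (10) with $D=O(1/\varepsilon)$.

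Now let $q$ be positive definite. Put $\delta=1/\omega$ and $u=\|y\|^2+\delta^2$. Fix $\eta>0$ so small that
$$p=q(y)+\delta^d-\eta u^{d/2}$$
is a positive definite form in $(y,\delta)$. Fix an even $j$ such that $u^jp$ is SOS. Since $u^{d/2}$ is interior to the SOS cone, we can also fix $\rho>0$ such that both forms $\rho u^{d/2}\pm p$ are SOS. Put $\beta=\eta/\rho$. These choices depend only on $q$.

Let $T_k$ be the Chebyshev polynomial, and define
$$\chi(u)=\frac{T_k(1+2\delta^2-2u)}{T_k(1+2\delta^2)},\qquad\xi=1-(1-\chi)^j.$$
For $\|y\|\le1$ we have $|\chi|\le(1+2k^2\delta^2)^{-1}$. Hence some $k=O(\omega)$ gives $|\xi|\le\beta$ there. We have the identity
$$q+\varepsilon=(1-\chi)^jp+\tfrac12(\beta+\xi)(\rho u^{d/2}+p)+\tfrac12(\beta-\xi)(\rho u^{d/2}-p).$$
The first term is SOS, because $u$ divides $1-\chi$ and $j$ is even. The factors $\beta\pm\xi$ are polynomials in $t=\|y\|^2$ that are nonnegative on $[0,1]$. By the Markov–Lukács theorem they are combinations of $1$, $t$, $1-t$ and $t(1-t)$ with SOS coefficients, without increase of degree. Since $\|y\|^2$ is SOS, this gives (10) with $D=O(\omega)$. □
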